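# When Timescale Separation Cannot Be Removed: Exact Small-Gain Thresholds for Fixed-Time Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Krstić, and Poveda showed that a nonsmooth gradient law achieves fixed-time input-to-state stable (FxT-ISS) feedback optimization, at any plant speed, when $\mu>K(\ell+\gamma)$. Here $\mu$ is the curvature of the steady-state cost, $K$ measures its coupling to the plant state, and $\ell$ and $\gamma$ are the static and ISS gains of the plant. For their class of nonlinear plants, with $\ell<\gamma$, we determine how far any redesign of the controller can relax this condition in two measurement settings. A controller that measures only the feedback gradient and tracks slowly varying optimizers on all admissible plants exists for every cost and steady-state map if and only if $\mu\ge K(\ell+\gamma)$. If the steady-state map is linear and the controller measures the additively disturbed output on which the cost depends, the exact condition is $\mu\ge K\sqrt{\ell^2+\gamma^2}$, and a memoryless law attains it. At or above each threshold, the closed loop is FxT-ISS. Below it, there is a problem on which no such controller, whether nonlinear, time-varying, hybrid, or adaptive, has even an asymptotic tracking gain on all plants. For constant costs, we show that there is no threshold.

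## I. INTRODUCTION

### A. Motivation

Feedback optimization steers a stable plant to an optimal steady state using little information about its dynamics. The usual stability argument makes the controller slower than the plant, which requires a bound on the plant's speed. Small-gain conditions avoid this requirement, but ask for a strongly curved cost. Curvature can be added by regularization, at the price of moving the optimizer. It is therefore useful to know how much curvature the problem itself demands, whichever algorithm is used.

### B. Literature Review

Timescale separation in feedback optimization is analyzed in [2], [3], and in [4] for fixed-time stable plants. Bianchi and Dörfler gave conditions for stability at every controller gain, for exponentially stable plants [5] and for monotone plants [6]. In [5] they also posed the problem of designing controllers that need weaker assumptions. The closest work to ours is [1, Thm. 2], which proves FxT-ISS tracking under the condition $\mu>K(\ell+\gamma)$. All of these are sufficient conditions for particular controllers.

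Other designs use more information or guarantee less. For linear plants, an estimator built from a dynamic model removes timescale separation [7]. Exact tracking with an internal model is characterized in [8]. Adaptive low-gain control handles plants of unknown speed when the reference is constant [9].

Limits that hold for all controllers are classical in robust and adaptive stabilization [10], [11]. Exhibiting two instances that an algorithm cannot distinguish is also a standard method [12], and we follow it. We are not aware of an earlier curvature threshold of this kind for feedback optimization.

### C. Contributions

We work with the plants and costs of [1, Sec. IV] and assume $\ell<\gamma$.

1. Theorem 1 shows that $K(\ell+\gamma)$ is the exact worst-case threshold over all controllers that measure only the feedback gradient. The lower bound has a scalar input, and the designer may know the steady-state map, the cost family, and the exosystem.
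2. Theorem 2 shows that the exact threshold is $K\sqrt{\ell^2+\gamma^2}$ for linear steady-state maps and output feedback under additive disturbances. A memoryless law thus relaxes the condition of [1] by a factor of up to $\sqrt2$. No output-feedback controller can relax it further, even for regularized least squares.
3. Proposition 1 shows that these limits come from the need to track. For constant costs, one time-varying law converges in fixed time without any small-gain condition.

Section II states the problem. Sections III and IV establish the two thresholds, Section V treats constant costs, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the supremum norm of a signal. As in [1], $\mathcal K_\infty^{\rm FxT}$ is the class of functions $c_1s^{p_1}+c_2s^{p_2}$ with $c_1,c_2>0$ and $0<p_1<1<p_2$. The minimum of finitely many such functions is bounded below by another one [1, Lemma 2].

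A continuous function $\beta$ is of class $\mathcal{KL}_{\rm FxT}$ if $\beta(\cdot,0)\in\mathcal K$, each $\beta(r,\cdot)$ is nonincreasing, and $\beta(r,t)=0$ for $t\ge T(r)$, where $T$ is continuous and bounded with $T(0)=0$. We fix $\xi_1\in(0,1)$ and $\xi_2<0$, and set
$$\mathcal F(w)=\big(|w|^{-\xi_1}+|w|^{-\xi_2}\big)w,\qquad \mathcal F(0)=0 .$$
The scalar factor in this formula is at least $1$.

### B. Model and Problem Statement

Fix $0<\ell<\gamma$ and $\mu,K>0$. Consider
$$\dot x=f(x,u),\qquad \dot\theta=\varepsilon\Pi(\theta),\quad\theta\in\Theta, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^N$, and $\varepsilon\ge0$. Given a steady-state map $h$ and a cost $\phi_\theta(x,u)$, define
$$\Phi_\theta(u)=\phi_\theta(h(u),u),\qquad \mathcal G_\theta(x,u)=\mathbf J_h(u)^\top\nabla_x\phi_\theta(x,u)+\nabla_u\phi_\theta(x,u).$$
Then $\mathcal G_\theta(h(u),u)=\nabla\Phi_\theta(u)$. We call $g=\mathcal G_\theta(x,u)$ the *feedback gradient*. A *model* is a tuple $(h,\phi,\Pi,\Theta)$ satisfying the following conditions.

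**Assumption 1.**

1. The map $h$ is $\mathcal C^1$ and $\ell$-Lipschitz. The map $\Pi$ is Lipschitz, and $\Theta$ is compact and forward invariant.
2. Each $\phi_\theta$ is $\mathcal C^1$. Each $\Phi_\theta$ is $\mu$-strongly convex and $L$-smooth, for a common $L$. Its minimizer $u^*(\theta)$ is $\mathcal C^1$ in $\theta$.
3. The map $\mathcal G_\theta(x,u)$ is jointly continuous and is $K$-Lipschitz in $x$. □

Let
$$I(x,u)=\{v\in\mathbb R^N:\ |x-h(v)|\ge\gamma|u-v|\}.$$
A plant $f$ is *admissible* if it satisfies the next assumption.

**Assumption 2.** The map $f$ is continuous, $f(h(u),u)=0$ for all $u$, and there is $\psi\in\mathcal K_\infty^{\rm FxT}$ such that
$$(x-h(v))^\top f(x,u)\le-|x-h(v)|\,\psi(|x-h(v)|) \tag{2}$$
for all $x,u$ and all $v\in I(x,u)$. □

These are Assumptions 3–6 of [1], with the continuity of $\mathcal G$ made explicit. The exponents of $\psi$ are the numbers $2p-1$ and $2q-1$ of that paper, and continuity of $f$ forces the first to be positive. Taking $x=h(u)$ in (2) shows that $h$ is always $\gamma$-Lipschitz, so $\ell<\gamma$ excludes only a borderline case. Every positive multiple of an admissible plant is admissible.

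To cover all designs at once, we describe a controller by the signals it permits, as in [13].

**Definition 1.** A *gradient-feedback controller* is any set $\mathcal B$ of pairs of signals $(u,g)$ on $[0,\infty)$, with $u$ measurable and locally bounded. A *run* is a solution $(x,u,\theta)$ of (1) on $[0,\infty)$ such that $(u,\mathcal G_\theta(x,u))\in\mathcal B$. □

For a dynamic, sampled-data, hybrid, or adaptive law, $\mathcal B$ is the set of its input-output pairs. Its initial state may be free or prescribed. The law of [1],
$$\dot u=-\mathcal F(g), \tag{3}$$
is one example.

**Definition 2.** A controller is *timescale-free* for a model if, for each admissible plant $f$:

1. a run exists for every $\varepsilon\ge0$, $x(0)\in\mathbb R^n$, and $\theta(0)\in\Theta$;
2. there is $\varrho_f\in\mathcal K$ such that every run satisfies
$$\limsup_{t\to\infty}|u(t)-u^*(\theta(t))|\le\varrho_f(|\dot\theta|_\infty). \tag{4}$$ □

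The controller may depend on the whole model. The definition asks for no convergence rate, no bound on transients, and no uniformity in $f$.

Our positive results give a stronger property. Write
$$\tilde x=x-h(u^*),\qquad \tilde u=u-u^*,\qquad z=x-h(u).$$
A closed loop is *FxT-ISS* if its maximal solutions are forward complete and satisfy
$$|(\tilde x,\tilde u)(t)|\le\beta\big(|(\tilde x,\tilde u)(0)|,t\big)+\varrho(|\dot\theta|_\infty)$$
for some $\beta\in\mathcal{KL}_{\rm FxT}$ and $\varrho\in\mathcal K$ independent of $\varepsilon$.

We set $\nu=\max_\Theta|\mathbf J_{u^*}|\,|\dot\theta|_\infty$, so that $|\dot u^*|\le\nu$. Assumption 1 gives
$$|g-\nabla\Phi_\theta(u)|\le K|z|,\qquad \tilde u^\top\nabla\Phi_\theta(u)\ge\mu|\tilde u|^2,\qquad|\nabla\Phi_\theta(u)|\le L|\tilde u|. \tag{5}$$

### C. Auxiliary Lemmas

Let $\tau=\ell/\gamma<1$.

**Lemma 1.** If $v\in I(x,u)$, then
$$(1-\tau)|x-h(v)|\le|x-h(u)|\le(1+\tau)|x-h(v)|. \tag{6}$$
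Moreover, the plant $f_0(x,u)=-\mathcal F(x-h(u))$ is admissible. □

*Proof.* Put $a=x-h(v)$. Then $|z-a|\le\ell|u-v|\le\tau|a|$. This gives (6) and $a^\top z\ge(1-\tau)|a|^2$. For $a\ne0$, it follows that
$$a^\top f_0\le-(1-\tau)|a|^2\big(|z|^{-\xi_1}+|z|^{-\xi_2}\big).$$
By (6), this yields (2) with $\psi(s)=c(s^{1-\xi_1}+s^{1-\xi_2})$ for some $c>0$. ∎

**Lemma 2.** Let $\Psi\in\mathcal K_\infty^{\rm FxT}$. There is $\beta\in\mathcal{KL}_{\rm FxT}$ with the following property. If $d\ge0$, $W\ge0$ is locally Lipschitz, and $\dot W\le-\Psi(W)+d$ at almost every time where $W>0$, then
$$W(t)\le\max\{\beta(W(0),t),\Psi^{-1}(2d)\}.$$ □

*Proof.* Above the level $\Psi^{-1}(2d)$ we have $\dot W\le-\Psi(W)/2$, so that level cannot be crossed upward. Take for $\beta(r,\cdot)$ the nonnegative solution of $\dot w=-\Psi(w)/2$ starting at $r$. It reaches zero at time $2\int_0^rds/\Psi(s)$, which is bounded in $r$. ∎

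## III. THE EXACT THRESHOLD FOR GRADIENT FEEDBACK

### A. Main Result

**Theorem 1.** Let $0<\ell<\gamma$ and $\mu,K>0$.

(a) If $\mu\ge K(\ell+\gamma)$, then (1), (3) is FxT-ISS for every model and every admissible plant. In particular, (3) is timescale-free.

(b) If $\mu<K(\ell+\gamma)$, there is a smooth model, with $n=6$, $N=1$, and $\Phi_\theta(u)=\frac\mu2(u-\theta_1)^2$, for which no gradient-feedback controller is timescale-free. □

With strict inequality, part (a) is [1, Thm. 2]. The main assertion is part (b), which we prove first.

### B. Proof of the Lower Bound

A timescale-free controller must follow a sufficiently slow sinusoidal optimizer. We construct a plant that the resulting input keeps away from steady state forever. Its lag then reproduces the measurements of the sinusoidal problem exactly, although the true optimizer is constant.

*Step 1: A folded steady-state map.* Choose $D\in(0,\gamma)$ and $\sigma\in(0,\ell)$ such that, with $\ell_1=\sqrt{\ell^2-\sigma^2}$,
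$$\mu<K(D+\ell_1),\qquad c_0:=(D+\ell_1\sigma)/\gamma<1 .$$
This is possible by taking $D$ close to $\gamma$ and then $\sigma$ small. Set
$$h(u)=\big(\ell_1\sqrt{u^2+\sigma^2},\ \sigma u,\ 0,0,0,0\big),\qquad x^0=(-D,0,0,0,0,0).$$
The map $h$ is $\ell$-Lipschitz, and $|x^0-h(0)|=\gamma c_0$. Hence every $v\in I(x^0,c)$ satisfies $|c-v|\le c_0+|v|$.

Fix $c_1\in(c_0,1)$. If $|c|\ge c_1$, the last inequality excludes $cv\le0$ and gives $2|v|\ge c_1-c_0$. Thus
$$cv\ge c_1(c_1-c_0)/2\qquad\text{for } |c|\ge c_1,\ v\in I(x^0,c). \tag{7}$$

*Step 2: A closed curve of permitted velocities.* Let $B\ge0$ be a smooth even function that vanishes on $[-c_1,c_1]$, normalized so that $B(\cos s)$ has mean $1$. For $A>0$, the functions
$$w_1'(s)=1-B(\cos s),\qquad w_2'(s)=A\,B(\cos s)\cos s$$
have mean zero. They therefore define a $2\pi$-periodic curve $w=(w_1,w_2,0,0,0,0)$. With $c=\cos s$ and $v\in I(x^0,c)$,
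$$(h(v)-x^0)^\top w'(s)=D+h_1(v)+B(c)\big[A\sigma cv-D-h_1(v)\big].$$
By (6), these $v$ lie in a bounded set. By (7), we can fix $A$ so large that the bracket is nonnegative whenever $B(c)\neq0$. The whole expression is then at least $D$.

The graph of $I$ is closed, and $I$ is locally bounded by (6). Compactness therefore gives $\delta_0>0$ such that
$$(h(v)-x)^\top w'(s)>0\quad\text{if } |x-x^0|\le\delta_0,\ \ |u-\cos s|\le\delta_0,\ \ v\in I(x,u). \tag{8}$$

*Step 3: The cost.* Choose $\kappa\in(0,1)$ such that
$$K_0:=\frac{(1+\kappa)^2\mu}{D+\ell_1}<K.$$
Fix three smooth functions on $\mathbb R$:

- $\operatorname{sat}$, with $\operatorname{sat}(u)=u$ for $|u|\le1+\kappa/2$ and $|\operatorname{sat}(u)|\le\min\{|u|,1+\kappa\}$;
- $\chi$, with values in $[0,1]$, $\chi(0)=0$, $\chi=1$ near $1$, and $|\chi'|\le1+\kappa$;
- $\alpha$, with compact support and $\alpha=\arcsin$ on $[-\frac12,\frac12]$.

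Choose $\delta>0$ so small that $\delta(|w|_\infty+3)\le\delta_0$ and that $\chi=1$ within distance $\delta|w|_\infty/D$ of $1$. For $k>0$, define
$$d_0(x,u)=-\mu\operatorname{sat}(u)\,\chi\!\left(\frac{h_1(u)-x_1}{h_1(u)+D}\right)+\frac\mu k\,\alpha\!\left(\frac{x_3\sin ku-x_4\cos ku}{\delta}\right).$$
This function is bounded and vanishes at $x=h(u)$. Since $h_1(u)\ge\ell_1|u|$, we have
$$\frac{|\operatorname{sat}(u)|}{h_1(u)+D}\le\frac{1+\kappa}{D+\ell_1},\qquad\text{and hence}\qquad|\nabla_xd_0|\le K_0+\frac{\mu\sup|\alpha'|}{k\delta}.$$
Fix $k$ so that the last bound is less than $K$. Put $\eta=\min\{\delta_0,\kappa/2,1/(2k)\}<\frac12$.

Write $(x_5,x_6)=(r\cos s,r\sin s)$ in polar coordinates. Let $\chi_1$ be a smooth $[0,1]$-valued function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$d(x,u)=\big(1-\chi_1(r/R)\big)\,d_0(x,u)-\chi_1(r/R)\,\mu x_5/r,$$
where the last term is zero for $r\le R$. Since $d_0$ is bounded, $|\nabla_xd|\le\sup|\nabla_xd_0|+O(1/R)$ uniformly. Fix $R\ge\delta$ so that $|\nabla_xd|\le K$.

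Let $\Theta$ be the closed unit disc, let $\Pi(\theta)=(-\theta_2,\theta_1)$, and set
$$\phi_\theta(x,u)=\frac\mu2(u-\theta_1)^2+(1-|\theta|^2)\int_0^ud\big(x-h(u)+h(a),a\big)\,da .$$
The operator $h'(u)^\top\nabla_x+\partial_u$ annihilates $x-h(u)$. Consequently,
$$\mathcal G_\theta(x,u)=\mu(u-\theta_1)+(1-|\theta|^2)\,d(x,u). \tag{9}$$
Since $d(h(a),a)=0$, we also have $\Phi_\theta(u)=\frac\mu2(u-\theta_1)^2$. Assumption 1 holds, and the model is now fixed.

For later use, define
$$\bar x(s,r)=\big(-D+\delta w_1(s),\ \delta w_2(s),\ \delta\cos(k\cos s),\ \delta\sin(k\cos s),\ r\cos s,\ r\sin s\big).$$
At $x=\bar x(s,r)$, the argument of $\alpha$ is $\sin(k(u-\cos s))$. If $|u-\cos s|\le\eta$, it follows that $d_0=-\mu u+\mu(u-\cos s)$. Therefore
$$d(\bar x(s,r),u)=-\mu\cos s\qquad\text{if }\ r\ge2R\ \text{ or }\ |u-\cos s|\le\eta. \tag{10}$$

*Step 4: A run with a moving optimizer.* Suppose that $\mathcal B$ is timescale-free. Take the plant $f_0$ of Lemma 1, and choose $\varepsilon>0$ with $\varrho_{f_0}(\varepsilon)<\eta$. There is a run with $\theta(t)=(\cos\varepsilon t,\sin\varepsilon t)$. By (9), its input $u$ satisfies
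$$\big(u,\ \mu(u-\cos\varepsilon t)\big)\in\mathcal B. \tag{11}$$
By (4), there is $t_1$ such that $|u(t)-\cos\varepsilon t|\le\eta$ for $t\ge t_1$. In particular, $\bar u:=\sup_t|u(t)|$ is finite.

*Step 5: The same measurements with a constant optimizer.* For $\Lambda>0$, define on $\{r>0\}$ the smooth vector field
$$b=\varepsilon\,\partial_s\bar x(s,r)-\Lambda(r-\delta)\,\partial_r\bar x(s,r).$$
At $x=\bar x(s,r)$, the rotations in the planes $(x_3,x_4)$ and $(x_5,x_6)$ are orthogonal to $x-h(v)$ for every $v$. Hence
$$(x-h(v))^\top b=-\varepsilon\delta\,(h(v)-x)^\top w'(s)-\Lambda r(r-\delta). \tag{12}$$
For $r_0\ge2\delta$, consider the compact sets
$$S_1=\{(\bar x(s,r),u):\ \delta\le r\le2\delta,\ |u-\cos s|\le\eta\},$$
$$S_2=\{(\bar x(s,r),u):\ 2\delta\le r\le r_0,\ |u|\le\bar u\}.$$

Let $v\in I(x,u)$. On $S_1$, expression (12) is negative by (8). On $S_2$, (6) bounds its first term by $C_0r$, with $C_0$ independent of $\Lambda$ and $r_0$, while its second term is at most $-\Lambda\delta r$. Fix $\Lambda>C_0/\delta$, so that (12) is negative on $S_2$ as well.

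Now fix $r_0$ so large that
$$r(t)=\delta+(r_0-\delta)e^{-\Lambda t} \tag{13}$$
satisfies $r(t_1)\ge2R$. By Lemma 3 in the Appendix, some admissible plant $f$ equals $b$ on $S_1\cup S_2$.

Let $x(t)=\bar x(\varepsilon t,r(t))$, and keep the input $u$ of Step 4. The pair $(x(t),u(t))$ stays in $S_1\cup S_2$, so $\dot x=f(x,u)$. The first alternative of (10) applies for $t\le t_1$, and the second for $t\ge t_1$. With $\theta\equiv0$, equation (9) gives
$$\mathcal G_0(x(t),u(t))=\mu(u(t)-\cos\varepsilon t)\qquad\text{for all }t\ge0 .$$
By (11), this is a run. It has $\dot\theta=0$ and $u^*=0$, yet $\limsup_t|u(t)|\ge1-\eta$. This contradicts (4). ∎

**Remark 1.** Suppose that $\mathcal B$ contains the time-shifted tails of its elements, as it does for an autonomous controller with free initial state. Then it suffices to reproduce the run after time $t_1$, and we may take $r\equiv\delta$. Apply Lemma 3 once to $\partial_s\bar x$ on $S_1$ to obtain a plant $f^\star$. Use $f^\star$ in Step 4 and $\varepsilon f^\star$ in Step 5. For such controllers, the obstruction therefore persists even when the plant is known up to a scalar speed factor. □

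### C. Proof of the Upper Bound

We start from the max-type Lyapunov function of [1], [5], [14]. When $\mu=K(\ell+\gamma)$, its guaranteed decay rate degenerates near the switching surface. We add a term that restores the decay by using (2) at a reference input between $u$ and $u^*$.

Put $X=|\tilde x|$ and $U=\gamma|\tilde u|$. For $r\ge0$, let $v_r$ be the projection of $u^*$ onto the closed ball with center $u$ and radius $r/\gamma$. The map $r\mapsto|x-h(v_r)|$ is a $\tau$-contraction, and it is Lipschitz in $(x,u,u^*)$ uniformly in $r$. Its fixed point $R$ is therefore Lipschitz in $(x,u,u^*)$.

With $v=v_R$, we have $R=|x-h(v)|$ and $v\in I(x,u)$. If $X\ge U$, then $v=u^*$ and $R=X$. If $X<U$, then $R<U$. Define
$$W=\max\{X,U\}+\lambda R,\qquad\lambda=\frac{(1-\tau)\mu}{6L}<1 .$$
Then $\max\{X,U\}\le W\le2\max\{X,U\}$. The following computations hold at almost every time where $W>0$.

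*Case 1: $X\ge U$.* Here $W=(1+\lambda)X$, and (2) gives $\dot X\le-\psi(X)+\ell\nu$. Thus $\dot W\le-\psi(W/2)+2\gamma\nu$.

*Case 2: $X<U$.* Put $e=\tilde u/|\tilde u|$ and $s=1-R/U\in(0,1]$. By (6) and the hypothesis,
$$K|z|\le K(1+\tau)R\le\mu R/\gamma=\mu(1-s)|\tilde u| .$$
Hence (5) gives $e^\top g\ge\mu s|\tilde u|$ and $|g|\le2L|\tilde u|$. Since $\dot u$ is a negative multiple of $g$,
$$\omega:=-e^\top\dot u\ge\frac{\mu s}{2L}|\dot u|,\qquad \dot U\le-\gamma\omega+\gamma\nu. \tag{14}$$
Differentiate $v=u-Re/\gamma$, and let $E$ be the orthogonal projection onto $e^\perp$. This gives
$$\dot v=-\omega e+sE\dot u+(1-s)E\dot u^*-\dot Re/\gamma .$$
If $R>0$, then (2) gives $\dot R\le-\psi(R)+\ell|\dot v|$. By (14),
$$\dot R-\tau|\dot R|\le-\psi(R)+\ell\,(3L\omega/\mu+\nu).$$
Considering each sign of $\dot R$, we obtain
$$\dot R\le-\tfrac12\psi(R)+\frac{\ell}{1-\tau}(3L\omega/\mu+\nu).$$
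This also holds where $R=0$, since $\dot R=0$ there. The choice of $\lambda$ now yields
$$\dot W\le-\tfrac\gamma2\omega-\tfrac\lambda2\psi(R)+2\gamma\nu .$$
If $s\le\frac12$, then $R\ge W/4$. If $s>\frac12$, then $|g|\ge\mu W/(4\gamma)$ and $\omega\ge\frac{\mu}{4L}(|g|^{1-\xi_1}+|g|^{1-\xi_2})$.

In every case, $\dot W\le-\Psi(W)+2\gamma\nu$ for a single $\Psi\in\mathcal K_\infty^{\rm FxT}$. Lemma 2 gives boundedness, hence forward completeness, and the FxT-ISS estimate. ∎

## IV. THE EXACT THRESHOLD FOR OUTPUT FEEDBACK WITH LINEAR STEADY-STATE MAPS

### A. Model and Algorithm

We now consider the common setting in which the cost is known and all of its arguments are measured. A *linear output model* is a model with
$$h(u)=Hu,\qquad\phi_\theta(x,u)=\varphi(y,u),\qquad y=Cx+\theta\in\mathbb R^m,$$
in which the bounds involving $\mu$ and $K$ hold for all $\theta\in\mathbb R^m$. Admissible plants may still be nonlinear.

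An *output-feedback controller* is any set of pairs $(u,y)$, and Definitions 1 and 2 apply with $y$ in place of $g$. Output feedback includes gradient feedback, because
$$g=\Gamma(y,u):=(CH)^\top\nabla_y\varphi(y,u)+\nabla_u\varphi(y,u).$$

Suppose $\mu>K\ell$. For $\theta=y-CHu'$, we have $\Gamma(y,u')=\nabla\Phi_\theta(u')$ and $|\Gamma(y,u)-\nabla\Phi_\theta(u)|\le K\ell|u-u'|$. Thus the continuous map $\Gamma(y,\cdot)$ is strongly monotone with constant $\mu-K\ell$, and it has a unique zero $\pi(y)$. The map $\pi$ is continuous, since
$$(\mu-K\ell)|\pi(y)-\pi(y')|\le|\Gamma(y,\pi(y'))|.$$

We use the memoryless law
$$u=\pi(y). \tag{15}$$
It is the steady-state characteristic of the gradient controller, which serves as an analysis tool in [6]. For $\varphi=\frac12|y|^2+\frac\rho2|u|^2$, it is the proportional law $u=-(CH)^\top y/\rho$.

### B. Main Result

**Theorem 2.** Let $0<\ell<\gamma$ and $\mu,K>0$.

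(a) If $\mu\ge K\sqrt{\ell^2+\gamma^2}$, then (1), (15) is FxT-ISS for every linear output model and every admissible plant. In particular, (15) is timescale-free. For constant $\theta$, the settling time is at most $\int_0^\infty ds/\psi(s)$.

(b) If $\mu<K\sqrt{\ell^2+\gamma^2}$, there is a linear output model, with $n=7$, $N=m=2$, and a cost $a_1|y|^2+a_2|u|^2$ with $a_1,a_2>0$, for which no output-feedback controller is timescale-free. □

*Proof of (a).* Since $g=0$, (5) gives $\mu|\tilde u|\le K|z|$. Therefore
$$|z|^2\ge(\ell^2+\gamma^2)|\tilde u|^2\ge|H\tilde u|^2+\gamma^2|\tilde u|^2 .$$
Let $P=\mathbb I_n+HH^\top/\gamma^2$ and $q=H^\top\tilde x/\gamma^2$. We apply (2) at the reference input $v=u^*-q$, for which $x-Hv=P\tilde x$. Expanding the squares and using $z=\tilde x-H\tilde u$, we find
$$|x-Hv|^2-\gamma^2|u-v|^2=\big(|z|^2-|H\tilde u|^2-\gamma^2|\tilde u|^2\big)+\gamma^2|q|^2+|Hq|^2\ge0 .$$
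Thus $v\in I(x,u)$ at all times.

Put $W=(\tilde x^\top P\tilde x)^{1/2}$. Since $\mathbb I_n\preceq P\preceq2\mathbb I_n$, we have $W\le|P\tilde x|\le\sqrt2W$. For $W>0$, (2) gives
$$\dot W=\frac{(P\tilde x)^\top(f-H\dot u^*)}{W}\le-\psi(W)+\sqrt2\,\ell\nu .$$
Also, $|\tilde x|\le W\le\sqrt2|\tilde x|$ and $(\mu-K\ell)|\tilde u|\le K|\tilde x|$. Lemma 2 gives FxT-ISS. For $\nu=0$, integration gives the settling-time bound. ∎

*Proof of (b).* The controller now sees how the output responds to its input, so it can probe the plant. We defeat this by embedding a copy of the reference plant $f_0$ in a part of the state that can move without affecting (2).

*Step 1: The model.* Identify $\mathbb R^2$ with $\mathbb C$. Let $u,y\in\mathbb C$ and $x=(x_1,x_2,x_3,x_4)\in\mathbb C^3\times\mathbb R$. Choose $D\in(\ell,\gamma)$ with $\mu<K\sqrt{\ell^2+D^2}$, and put $Q=\mu/(\ell^2+D^2)$. For $\delta>0$, set
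$$Hu=(\ell u,0,0,0),\qquad Cx=x_1+\Big(\frac{i\delta}D-\frac D\ell\Big)x_2+\delta x_3,\qquad\varphi=\frac Q2\big(|y|^2+D^2|u|^2\big).$$
Then $g=Q(\ell y+D^2u)$, the Hessian of $\Phi_\theta$ is $\mu\mathbb I_2$, and
$$u^*(\theta)=-\theta/A,\qquad A=\ell+D^2/\ell.$$
The Lipschitz constant of $g$ in $x$ is $Q\ell|C|$. As $\delta\to0$, it tends to $\mu/\sqrt{\ell^2+D^2}<K$. Fix $\delta>0$, and then $\eta\in(0,\frac12)$, such that
$$Q\ell|C|\le K,\qquad3\delta+\gamma\eta<\gamma-D,\qquad 6\ell\eta\le\delta^2. \tag{16}$$
Finally, let $\Theta=\{|\theta|\le A\}$ and $\Pi(\theta)=i\theta$.

*Step 2: A run with a moving optimizer.* Suppose that $\mathcal B$ is timescale-free. Choose $\varepsilon\in(0,\eta]$ with $\varrho_{f_0}(A\varepsilon)<\eta$. Take a run of $f_0$ with zero initial state and $\theta(t)=-Ae^{i\varepsilon t}$.

Under $f_0$, the norm of $(x_2,x_3,x_4)$ cannot increase. The state is therefore $(p(t),0,0,0)$, where $\dot p=-\mathcal F(p-\ell u)$. With $\zeta=p-\ell e^{i\varepsilon t}$, the measured output is
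$$y(t)=\zeta(t)-(D^2/\ell)\,e^{i\varepsilon t}. \tag{17}$$

By (4), eventually $|u-e^{i\varepsilon t}|\le\eta$. From then on, $\frac d{dt}|\zeta|\le-|\zeta|+\ell\eta+\ell\varepsilon$ whenever $|\zeta|>\ell\eta$. Hence there is $t_1$ such that
$$|u(t)-e^{i\varepsilon t}|\le\eta,\qquad|\zeta(t)|\le3\ell\eta\le\delta^2/2\qquad(t\ge t_1). \tag{18}$$
Let $\bar u=\sup_t|u(t)|<\infty$.

*Step 3: The second plant.* Write $r=(|x_3|^2+x_4^2)^{1/2}$. On $\{x_4>0\}$, define $b(x,u)$ by
$$b_1=i\varepsilon x_1,\qquad b_2=i\varepsilon x_2,\qquad b_3=-\frac1\delta\Big[\mathcal F\Big(\delta x_3+\frac\ell Dx_2-\ell u\Big)+\frac{i\varepsilon\ell}{D}x_2\Big],$$
$$b_4=-\big[\Lambda r(r-\delta)+\operatorname{Re}(\overline{x_3}\,b_3)\big]/x_4 .$$
Consider the points with
$$x_1=-i\delta e^{is},\qquad x_2=De^{is},\qquad|x_3|\le r/2,\qquad x_4>0$$
for some real $s$. At these points,
$$(x-Hv)^\top b=-\ell\delta\varepsilon\operatorname{Re}(\overline v\,e^{is})-\Lambda r(r-\delta). \tag{19}$$
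Let $S_1$ be the set of such pairs $(x,u)$ with $\delta\le r\le2\delta$ and $|u-e^{is}|\le\eta$. Let $S_2$ be the set of those with $2\delta\le r\le r_0$ and $|u|\le\bar u$. Both sets are compact.

On $S_1$, suppose that $\operatorname{Re}(\overline v\,e^{is})\le0$. Then (16) and $\ell<D$ give
$$\gamma|u-v|\ge\gamma\sqrt{1+|v|^2}-\gamma\eta>D\sqrt{1+|v|^2}+3\delta\ge|x-Hv|,$$
so $v\notin I(x,u)$. Hence (19) is negative on $S_1$ for all $v\in I(x,u)$.

On $S_2$, (6) gives $\ell|v|\le|x|+|x-Hv|\le C_0r$ for $v\in I(x,u)$, with $C_0$ independent of $\Lambda$ and $r_0$. Fixing $\Lambda>C_0\varepsilon$ makes (19) negative there too.

Take $r(t)$ as in (13), with $r_0$ so large that
$$r(t_1)\ge\max\{2\delta,\ 2|\zeta|_\infty/\delta\}.$$
Lemma 3 gives an admissible plant $f$ equal to $b$ on $S_1\cup S_2$.

*Step 4: The same output with a constant optimizer.* Define
$$x(t)=\Big(-i\delta e^{i\varepsilon t},\ De^{i\varepsilon t},\ \zeta(t)/\delta,\ \sqrt{r(t)^2-|\zeta(t)|^2/\delta^2}\Big).$$
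By (18) and the choice of $r_0$, the pair $(x(t),u(t))$ lies in $S_1\cup S_2$ for all $t\ge0$. Since $p=\delta x_3+\ell x_2/D$, differentiation gives $\dot x=b(x,u)=f(x,u)$ almost everywhere.

Moreover, $Cx(t)$ equals the signal (17). Thus $(x,u,0)$ is a run. Its optimizer is constantly zero, whereas $|u(t)|\ge1-\eta$ for $t\ge t_1$. This contradicts (4). ∎

**Remark 2.** The settling-time bound in Theorem 2(a) is the one that (2) gives for the plant under a constant input. Closing the loop with (15) does not increase it, even at the threshold. □

**Remark 3.** The lower bounds are not caused by nonsmooth dynamics. Replace $\mathcal F$ by the identity in $f_0$, in Lemma 3, and in $b_3$. The same proofs then use only smooth, globally Lipschitz plants that satisfy (2) with a linear $\psi$. Both impossibility results therefore also hold for that class of exponentially stable plants. □

## V. CONSTANT COSTS HAVE NO THRESHOLD

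Both lower bounds use the controller's obligation to follow a slow drift. We show that they fail without it. Let $\Omega(s)=s(1+\ln^2s)$, with $\Omega(0)=0$, and consider
$$\dot u=-\frac{\Omega(|g|)}{1+t}\,\frac g{|g|}, \tag{20}$$
where the right-hand side is zero at $g=0$. The decreasing gain is in the spirit of adaptive low-gain control [9].

**Proposition 1.** Let $0<\ell<\gamma$ and $\mu,K>0$ be arbitrary. For every model, every admissible plant, and every constant $\theta$, the point $(h(u^*),u^*)$ is Lyapunov stable under (20). All solutions starting at $t=0$ reach it by a time that is independent of $(x(0),u(0))$. □

*Proof.* The function $\Omega$ is increasing and satisfies $\Omega(ab)\le2\Omega(a)\Omega(b)$. Put $Z=2K|z|/\mu$ and $W=\max\{|\tilde u|,Z\}$. The function $W$ is equivalent to $|(\tilde x,\tilde u)|$.

If $W=|\tilde u|>0$, then (5) gives $\tilde u^\top g\ge\mu W^2/2$ and $|g|\le2LW$. For some $c>0$,
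$$\dot W\le-\frac{\mu}{4L}\frac{\Omega(\mu W/2)}{1+t}\le-\frac{c\,\Omega(W)}{1+t}.$$
If $W=Z>0$, then again $|g|\le2LW$, and (2) with $v=u$ gives
$$\dot W\le\frac{2K}\mu\Big[-\psi\Big(\frac{\mu W}{2K}\Big)+\frac{2\ell\,\Omega(2L)\,\Omega(W)}{1+t}\Big].$$

The ratio $\psi(\mu s/(2K))/\Omega(s)$ tends to infinity as $s\to0$ and as $s\to\infty$. Hence $W$ decreases whenever it is sufficiently small or sufficiently large. This proves stability and boundedness.

The same ratio has a positive minimum. After reducing $c$, there is therefore a time $t_0$, independent of the solution, such that $\dot W\le-c\,\Omega(W)/(1+t)$ for almost all $t\ge t_0$. While $W>0$, this reads
$$\frac d{dt}\arctan\ln W\le-\frac c{1+t}.$$
Thus $W(t)=0$ once $1+t\ge e^{\pi/c}(1+t_0)$. ∎

## VI. CONCLUSION

For the plants of [1] with $\ell<\gamma$, the condition $\mu\ge K(\ell+\gamma)$ is exactly what gradient feedback needs in order to track without knowing the plant's speed. For linear output models, the exact condition is $\mu\ge K\sqrt{\ell^2+\gamma^2}$.

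Both thresholds are worst cases over models, so a particular model may need less curvature. The lower bounds do not cover controllers that measure $x-h(u)$ directly. The exact threshold for output feedback with a nonlinear steady-state map remains open; Theorems 1(a) and 2(b) place it between the two values found here.

## APPENDIX

**Lemma 3.** Let $S\subset\mathbb R^n\times\mathbb R^N$ be compact, and let $b$ be a continuous $\mathbb R^n$-valued map on a neighborhood of $S$. Suppose that
$$(x-h(v))^\top b(x,u)<0\qquad\text{for all }(x,u)\in S,\ v\in I(x,u). \tag{21}$$
Then some admissible plant equals $b$ on a neighborhood of $S$. □

*Proof.* By (6), every $v\in I(x,u)$ satisfies $\gamma|u-v|\le|x-h(u)|/(1-\tau)$. For each compact $S'$, the set
$$\widehat{S'}=\{(x,u,v):\ (x,u)\in S',\ v\in I(x,u)\}$$
is therefore compact. It follows that (21) holds on some compact neighborhood $S'$ of $S$. Otherwise, violating triples would accumulate at a violating triple over $S$.

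On $\widehat{S'}$, the left side of (21) is at most a negative constant, and $|x-h(v)|$ is bounded. Hence $b$ satisfies (2) on $S'$ with a small positive multiple of the function $\psi$ from Lemma 1. The plant $f_0$ satisfies (2) everywhere with the same multiple. Taking $v=u$ in (21) shows that $S'$ contains no point $(h(u),u)$.

Choose a smooth $[0,1]$-valued function $\chi$ that is supported in the interior of $S'$ and equals $1$ near $S$. Set
$$f=\chi b+(1-\chi)f_0.$$
This map is continuous and vanishes at every $(h(u),u)$. It satisfies (2), because that inequality is preserved under convex combinations. ∎
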